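\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Sharp light-tail thresholds for alternating and\\ iteratively-reweighted least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating and Iteratively-Reweighted Least Squares (AIRLS) computes maximum likelihood estimates when multiaffine residuals follow Generalized Normal Distributions. Its optimality guarantee covers exponents up to $2$. We determine how far beyond $2$ the method can go. The answer depends on the number of bits $b=\log_2(1/\alpha)$ in its numerical stability parameter $\alpha$. Up to scaling, only one weight rule keeps the maximizer of the smoothed likelihood fixed. With this rule, the largest exponent for which AIRLS solves all normalized regression problems is $2+(2+o(1))/b$. Above this value there are attracting cycles. Each of the two distinctive features of AIRLS, alternation between blocks and unequal exponents, produces them on its own. When both are removed, the threshold rises to $2+(2+o(1))/\sqrt b$. In this wider range a step need not decrease the cost, and we prove convergence with an increasing function of two consecutive iterates. It follows that the nested scheme which AIRLS was designed to replace converges on problems where AIRLS cycles.
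\end{abstract}

\section{Introduction}

Generalized Normal Distributions (GNDs), with densities proportional to $e^{-|y|^q}$, describe many kinds of noise in estimation and system identification. Exponents $q<2$ give heavy tails and model outliers, while exponents $q>2$ give light tails. Their likelihoods are commonly maximized by Iteratively Reweighted Least Squares (IRLS), which only needs a linear solver.

\citet{BDF} extended this approach in two directions. Their AIRLS algorithm handles multiaffine residuals by taking a single IRLS step in each block of variables in turn, and it lets every residual have its own exponent. The weights are regularized by a parameter $\alpha>0$ that reflects the precision of the solver. Their model allows light tails, but their suboptimality bound requires all exponents to be at most $2$.

This restriction is familiar from IRLS. For $q\le2$, the weighted least squares cost gives an upper bound on the objective, so every step is a descent step \citep{DDFG,Beck}. For $2<q<3$, \citet{Osborne} proved convergence from starting points close to the solution; see the discussion in \citet{APS}. Other guarantees for $q>2$ modify the iteration, using line searches and padded weights \citep{Karlovitz,APS}, weights with memory \citep{ENV}, or dual variables \citep{Storn}. Failures are known for IRLS in $\ell_1$ minimization \citep{SV,ABH} and for exact block minimization of general functions \citep{Powell,BP}. These works do not say which light tails the smoothed iteration tolerates, or whether alternation and unequal exponents change the answer.

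This paper makes four contributions. First, we show that the weights cannot be chosen: they are forced by the requirement that the optimum be a fixed point. Second, we extend the descent property of AIRLS to exponents slightly above $2$. Third, we prove that a single block without heavy-tailed residuals converges on a much wider range of exponents. Fourth, we construct attracting cycles which show that both ranges are sharp, including their leading constants. With $b=\log_2(1/\alpha)\to\infty$, the resulting thresholds on the exponent are as follows.
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & equal exponents & arbitrary exponents\\ \hline
one block & $2+(2+o(1))/\sqrt b$ & $2+(2+o(1))/b$\\ \hline
arbitrary blocks & $2+(2+o(1))/b$ & $2+(2+o(1))/b$\\ \hline
\end{tabular}
\end{center}
Two blocks with equal exponents already give $2+\Theta(1/b)$.

Section~\ref{sec:prob} formulates the question and determines the weights. Sections~\ref{sec:descent} and~\ref{sec:one} contain the convergence results, and Section~\ref{sec:cycles} the matching constructions. Section~\ref{sec:ex} gives an explicit example at practical precisions, and Section~\ref{sec:concl} concludes.

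\subsection{Preliminaries and notations}

The variable $x\in\R^n$ is split into blocks $x_1,\dots,x_{n_B}$, and $x_{-i}$ collects all blocks except $x_i$. A map $R=(r_1,\dots,r_M):\R^n\to\R^M$ is \emph{multiaffine} if, for every $i$, it can be written as $R(x)=C_i(x_{-i})-F_i(x_{-i})x_i$. The standard basis vectors are $e_j$, and $\mathbf 1$ is the vector of ones. Throughout, $0<\alpha<1$ and $b=\log_2(1/\alpha)$. The number $q=2+s$, with $s\ge0$, is an upper bound on all exponents.

\section{Problem statement}\label{sec:prob}

Let the residual $r_h$ follow a GND with exponent $q_h>0$. Up to a constant and a scaling of the residuals, the negative log-likelihood is $G(x)=\sum_h|r_h(x)|^{q_h}$. Its smoothed version is $G_\alpha(x)=\sum_h\rho_h(r_h(x))$, where
\[
\rho_h(y)=(y^2+\alpha)^{q_h/2}-\alpha^{q_h/2},\qquad
\rho_h'(y)=w_h(y)\,y,\qquad
w_h(y)=q_h(y^2+\alpha)^{q_h/2-1}.
\]
Put $W(r)=\operatorname{diag}(w_h(r_h))$ for $r\in\R^M$. AIRLS visits the blocks cyclically and performs the update
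\begin{equation}\label{eq:update}
x_i\leftarrow(F_i^\top WF_i)^\dagger F_i^\top WC_i,\qquad W=W(R(x)).
\end{equation}
The new point $x^+$ satisfies the normal equations
\begin{equation}\label{eq:normal}
F_i^\top W(R(x))\,R(x^+)=0 .
\end{equation}
We run the iteration in exact arithmetic and without a stopping test, and write $x^k$ for the point after $k$ block updates.

\begin{definition}
A \emph{regression problem} has affine residuals $R(x)=r+Ax$, where $A$ has full column rank, and exponents $q_h\ge1$. Its blocks are arbitrary.
\end{definition}

In a regression problem, $G_\alpha$ is strictly convex and coercive. We denote its minimizer by $x_\alpha$.

The weights in \citet{BDF} are $q_h(y^2+\alpha)^{q_h/\bar q-1}$, where the integer $\bar q$ bounds the exponents. They equal $w_h$ when $\bar q=2$. For $\bar q>2$, the fixed points are critical points of $\sum_h(r_h^2+\alpha)^{q_h/\bar q}$, which is a different estimation problem. For instance, if every $q_h$ equals $\bar q$, one obtains ordinary least squares. The next result shows that \eqref{eq:update} is the only way to extend the method to light tails while still minimizing $G_\alpha$.

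\begin{proposition}\label{prop:forced}
Fix $\alpha$, dimensions $n<M$, the blocks and exponents $q_h\ge1$. Let $\tilde W$ be a continuous map from $\R^M$ to the positive diagonal matrices. Suppose that, in every regression problem with these parameters, the updates \eqref{eq:update} with weights $\tilde W(R(x))$ leave $x_\alpha$ fixed. Then $\tilde W(r)$ is a scalar multiple of $W(r)$ for every $r$, and both rules produce the same iterates.
\end{proposition}

\begin{proof}
Let $r$ have no zero entry, let $y=W(r)r$, and let $f\ne0$ be orthogonal to $y$. Since $n<M$, the vector $f$ is a column of some matrix $A$ of rank $n$ with $A^\top y=0$. For $R(x)=r+Ax$ we have $x_\alpha=0$, so the normal equations give $f^\top\tilde W(r)r=0$. Hence $\tilde W(r)r$ is parallel to $W(r)r$, and $\tilde W_{hh}(r)/w_h(r_h)$ does not depend on $h$. By continuity, this holds for all $r$.
\end{proof}

Since $\alpha$ is meaningful only relative to the size of the residuals, we normalize the initial cost.

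\begin{definition}
The \emph{margin} $s^\star(\alpha)$ of a class of regression problems is the supremum of the $s\ge0$ with the following property: $x^k\to x_\alpha$ for every problem in the class with $\max_hq_h\le2+s$ and every $x^0$ with $G_\alpha(x^0)\le1$.
\end{definition}

The convergence theorems below allow any $x^0$, which enters through the number
\[
D=1+2\alpha^{-q/2}G_\alpha(x^0).
\]
We record some inequalities for exponents $q_h\in[2,q]$. The first is immediate, and the others follow by integrating $\rho_h'(y)=w_h(y)y$:
\begin{gather}
1\le w_h(y')/w_h(y)\le(y'/y)^s\qquad(0<y\le y'),\label{eq:w}\\
\frac{w_h(y)y^2}{2+s}\le\rho_h(y)\le\frac{w_h(y)y^2}{2},\qquad \rho_h(y)\ge\frac{w_h(0)y^2}{2}.\label{eq:rho}
\end{gather}
Moreover, $w_h(0)\ge2\alpha^{s/2}$ and $w_h(y)/w_h(0)\le(1+y^2/\alpha)^{s/2}$. Thus, for every $\kappa\ge1$,
\begin{equation}\label{eq:range}
w_h(0)y^2\le4\kappa\,G_\alpha(x^0)\quad\Longrightarrow\quad w_h(y)\le(\kappa D)^{s/2}w_h(0).
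\end{equation}

\section{Convergence of AIRLS for light-tailed distributions}\label{sec:descent}

A least squares step decreases the cost if the weights underestimate the curvature by less than a factor of two. This principle is standard for gradient methods, and \citet{HW} use it for reweighting schemes with non-monotone weights. To apply it here, we only have to control the range of the weights.

\begin{theorem}[Descent]\label{thm:descent}
Let $R$ be multiaffine, let $0<q_h\le2+s$, and suppose that
\[
\gamma:=(1+s)D^{s/2}<2 .
\]
Then $G_\alpha(x^k)$ is nonincreasing. If the set $\Omega=\{G_\alpha\le G_\alpha(x^0)\}$ is bounded and every $F_i$ has full column rank on $\Omega$, then $\nabla G_\alpha(x^k)\to0$. In particular, $x^k\to x_\alpha$ in a regression problem.
\end{theorem}

\begin{proof}
Note that $s<1$. Let $x\in\Omega$, $u=R(x)$ and $v=R(x^+)$. For $q_h\le2$, the function $w_h$ is nonincreasing in $|y|$, so $w_h(y)y^2\le2\rho_h(y)$. Together with \eqref{eq:rho} and the optimality of $x^+$, this gives
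\[
\sum_hw_h(u_h)v_h^2\le\sum_hw_h(u_h)u_h^2\le3G_\alpha(x^0).
\]
If $q_h>2$, then \eqref{eq:range} applies with $\kappa=1$ to every $y$ between $u_h$ and $v_h$. For such $y$ we get $\rho_h''(y)\le(1+s)w_h(y)\le\gamma w_h(u_h)$, and therefore
\begin{equation}\label{eq:taylor}
\rho_h(v_h)-\rho_h(u_h)\le w_h(u_h)u_h(v_h-u_h)+\tfrac\gamma2w_h(u_h)(v_h-u_h)^2 .
\end{equation}
If $q_h\le2$, then $\rho_h$ is a concave function of $y^2$, and \eqref{eq:taylor} holds even with $1$ in place of $\gamma$. By \eqref{eq:normal}, $\sum_hw_h(u_h)v_h(v_h-u_h)=0$. Summing \eqref{eq:taylor} thus yields
\[
G_\alpha(x^+)\le G_\alpha(x)-\left(1-\tfrac\gamma2\right)\sum_hw_h(u_h)(v_h-u_h)^2 .
\]
The first claim follows by induction.

If $\Omega$ is compact and the rank condition holds, the weights and the singular values of the $F_i$ are bounded above and away from zero on $\Omega$. Hence $x^{k+1}-x^k\to0$. The partial gradient at $x$ in the block being updated is $-F_i^\top Wu=F_i^\top W(v-u)$, which tends to zero along the iterates. Every block is visited once per sweep, so uniform continuity gives $\nabla G_\alpha(x^k)\to0$. In a regression problem, $x_\alpha$ is the only critical point.
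\end{proof}

\section{Convergence without descent for a single block}\label{sec:one}

Theorem~\ref{thm:descent} lets each light-tailed weight vary by a factor of about $2$. We now show that a single block tolerates a factor of about $4^{1/s}$. With one block, \eqref{eq:normal} makes the weighted residual orthogonal to the \emph{next} change of the residuals as well as to the previous one. We turn this into a dissipation inequality in the sense of \citet{Willems}. The resulting function increases along the iterates, as the dual objective does in the method of \citet{Lawson}.

\begin{lemma}\label{lem:storage}
Let $1<K<2$. There are $\varepsilon,s_0>0$ such that, for every $s\in(0,s_0]$, the following holds with some $\delta>0$. Let $w=w_h$ and $\rho=\rho_h$, where $q_h\in[2,2+s]$, and define
\[
\phi(\omega)=1-(1+\varepsilon\min\{\omega,1\})(1-\omega)^2,\qquad
V(u,v)=\phi\!\left(\frac{w(u)}{w(v)}\right)\rho(v).
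\]
Then all $u,v,z\in\R$ with $\omega:=w(u)/w(v)\ge32\varepsilon^{-1}K^{-2/s}$ satisfy
\begin{equation}\label{eq:diss}
w(u)v(v-z)+V(v,z)-V(u,v)\ge\delta(1-\omega)^2w(v)v^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\varepsilon\in(0,\frac12]$ with $\phi(K)>0$. Put $c_1=\phi(K)/6$ and $\omega_0=c_1\varepsilon/2$, and choose $s_0\le\frac13$ such that
\[
c_2:=\frac{1+\varepsilon\omega_0}{2+s_0}-\frac1{2-4s_0}>0 .
\]
For $0<y\le1$ we have $\phi(y)=y\,(2-y-\varepsilon(1-y)^2)$, and so
\begin{equation}\label{eq:phi}
y\le\phi(y)\le(2-\varepsilon)y .
\end{equation}
For $y\ge1$, the function $\phi$ is decreasing and $\phi(y)\ge-2y^2$.

Since $w$ and $\rho$ are even and $v(v-z)\ge|v|(|v|-|z|)$, we may assume $v,z\ge0$. If $v=0$, then \eqref{eq:diss} reads $V(0,z)\ge0$, which follows from \eqref{eq:phi}. Let $v>0$ and, by continuity, $z>0$. Define
\[
t=\frac zv,\quad \omega'=\frac{w(v)}{w(z)},\quad m=\frac{\rho(v)}{w(v)v^2},\quad Q=\frac{\rho(z)}{w(v)v^2},\quad U=\phi(\omega')Q .
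\]
By \eqref{eq:w} and \eqref{eq:rho}, $\omega'$ lies between $1$ and $t^{-s}$, and
\[
\frac1{2+s}\le m\le\frac12,\qquad \frac{t^2}{2+s}\le\omega'Q\le\frac{t^2}2 .
\]
The left-hand side of \eqref{eq:diss}, divided by $w(v)v^2$, equals
\[
\Delta=\omega(1-t)+U-m\phi(\omega).
\]
We establish two lower bounds on $U$. The first is
\begin{equation}\label{eq:U1}
U\ge m+\tfrac12(t^2-1)-s(t-1)^2 .
\end{equation}
For $t\ge2$, it follows from $m\le\frac12$ and
\[
U\ge\omega'Q\ge\frac{t^2}{2+s}\ge\frac{t^2}2-\frac{st^2}4\ge\frac{t^2}2-s(t-1)^2 .
\]
For $t\le2$, convexity of $\rho$ as a function of $y^2$ gives $Q\ge m+\frac12(t^2-1)$, while
\[
Q-U\le\frac34\,t^2\,\frac{(1-\omega')^2}{\omega'}\le\frac34\,t^2\big(t^{s/2}-t^{-s/2}\big)^2\le3s^2(t-1)^2 .
\]
The last step uses $0\le t^{1-s}-t\le s(1-t)$ for $t\le1$, and $0\le t^s-1\le s(t-1)$ for $1\le t\le2$. As $3s^2\le s$, this proves \eqref{eq:U1}.

The second bound is
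\begin{equation}\label{eq:U2}
U\ge c_1t^2-4K^{-2/s}.
\end{equation}
If $\omega'\le K$, then $\phi(\omega')/\omega'\ge\phi(K)/2$ and $\omega'Q\ge t^2/3$, so $U\ge c_1t^2$. Otherwise $K<\omega'\le t^{-s}$, so $t<K^{-1/s}$ and $U\ge-2\omega'^2Q\ge-t^{2-s}$. In that case $U-c_1t^2\ge-2t^{2-s}\ge-4K^{-2/s}$.

Suppose now that $\omega\ge\omega_0$. Using \eqref{eq:U1} and minimizing over $t$, we obtain
\[
\Delta\ge(1-\omega)(t-1)+\left(\tfrac12-s\right)(t-1)^2+m(1-\phi(\omega))\ge c_2(1-\omega)^2 .
\]
Suppose instead that $\omega<\omega_0$. Using \eqref{eq:phi} and \eqref{eq:U2} and minimizing over $t$, we obtain
\[
\Delta\ge\frac{\varepsilon\omega}2-\frac{\omega^2}{4c_1}-4K^{-2/s}\ge\frac{\varepsilon\omega}4\ge8K^{-2/s}(1-\omega)^2,
\]
because each subtracted term is at most $\varepsilon\omega/8$. Take $\delta=\min\{c_2,8K^{-2/s}\}$.
\end{proof}

\begin{theorem}[One block]\label{thm:one}
For every $c\in(0,4)$ there is $s_1>0$ with the following property. If a regression problem has one block and exponents in $[2,2+s]$, where
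\[
0<s\le s_1\qquad\text{and}\qquad s^2\log_2D\le c,
\]
then $x^k\to x_\alpha$.
\end{theorem}

\begin{proof}
We first bound the weights. Write $r_h^k=r_h(x^k)$ and $\kappa_k=\max_hw_h(r_h^k)/w_h(0)\ge1$. The point $x^0$ is a candidate in every least squares problem, so \eqref{eq:rho} gives
\[
\sum_hw_h(0)(r_h^{k+1})^2\le\sum_hw_h(r_h^k)(r_h^{k+1})^2\le\sum_hw_h(r_h^k)(r_h^0)^2\le2\kappa_kG_\alpha(x^0).
\]
By \eqref{eq:range}, $\kappa_{k+1}\le(\kappa_kD)^{s/2}$, and likewise $\kappa_0\le D^{s/2}$. By induction, $\kappa_k\le D^{s/(2-s)}$ for all $k$. Thus the iterates are bounded, and
\[
w_h(r_h^{k-1})/w_h(r_h^k)\ge2^{-c/(s(2-s))}.
\]
Fix $K$ with $2^{c/4}<K<2$. For all small $s$, the right-hand side exceeds $32\varepsilon^{-1}K^{-2/s}$. Hence Lemma~\ref{lem:storage} applies to every triple $(r_h^{k-1},r_h^k,r_h^{k+1})$.

Let $a_h=\nabla r_h$. The normal equations read
\begin{equation}\label{eq:normal1}
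\sum_hw_h(r_h^{k-1})\,r_h^k\,a_h=0 .
\end{equation}
Their inner product with $x^k-x^{k+1}$ gives $\sum_hw_h(r_h^{k-1})r_h^k(r_h^k-r_h^{k+1})=0$. Let $V_h$ be the function of Lemma~\ref{lem:storage} for the residual $h$, and put $\mathcal V_k=\sum_hV_h(r_h^{k-1},r_h^k)$. Summing \eqref{eq:diss} over $h$ yields
\[
\mathcal V_{k+1}-\mathcal V_k\ge\delta\sum_h\frac{(g_h^k)^2}{w_h(r_h^k)},\qquad
g_h^k=\big(w_h(r_h^k)-w_h(r_h^{k-1})\big)r_h^k .
\]
Both $\mathcal V_k$ and the weights are bounded, so $g_h^k\to0$. By \eqref{eq:normal1}, $\nabla G_\alpha(x^k)=\sum_hg_h^ka_h\to0$, and therefore $x^k\to x_\alpha$.
\end{proof}

AIRLS was proposed as a cheaper alternative to the \emph{nested scheme}, which runs IRLS to its limit in one block before moving to the next. That scheme inherits the wider range.

\begin{corollary}\label{cor:nested}
Under the hypotheses of Theorem~\ref{thm:one}, but with arbitrary blocks, every inner loop of the nested scheme converges, and the outer iterates converge to $x_\alpha$.
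\end{corollary}

\begin{proof}
An inner loop that starts with $G_\alpha\le G_\alpha(x^0)$ converges to the block minimizer by Theorem~\ref{thm:one}. The next loop then starts under the same bound. Since $\rho_h''\ge w_h(0)>0$, the function $G_\alpha$ is strongly convex, so the outer steps are square summable. Each outer step makes one partial gradient vanish, and we conclude as in Theorem~\ref{thm:descent}.
\end{proof}

\section{Attracting cycles and sharp thresholds}\label{sec:cycles}

We prescribe a cycle and look for residuals that make AIRLS follow it. Searching for the objective given the cycle is also the approach of \citet{GDT} for first-order methods. Here the conditions are additive over the residuals, which allows a separation argument. In this section, all limits are taken as $\alpha\to0$, and $s=s(\alpha)$ satisfies $1/b\le s\to0$.

\subsection{Realizing a prescribed cycle}

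Let $P_k$ be the coordinate projection onto the block updated at step $k$. Fix distinct points $p_k\in\{0,1\}^n$, indexed modulo a multiple $N\ge2$ of $n_B$, such that $p_k-p_{k-1}\in\operatorname{range}P_k$. For an affine residual $z$ with gradient $a$ and weight function $w$, write $z_k=z(p_k)$ and
\[
\sigma_k(z)=w(z_{k-1})z_kP_ka,\qquad
\beta_k(z)=P_kaa^\top\big[w'(z_{k-1})z_kI+w(z_{k-1})(I-P_k)\big].
\]
The tuples $\sigma=(\sigma_k)$ and $\beta=(\beta_k)$ belong to the spaces
\[
E_1=\prod_k\operatorname{range}P_k,\qquad E_2=\prod_k\{P_kS:S=S^\top\}.
\]
For $\beta$, note that $B=P_kaa^\top(I-P_k)$ equals $P_k(B+B^\top)$.

Suppose that a regression problem satisfies
\begin{equation}\label{eq:balance}
\sum_h\sigma(r_h)=0,\qquad\sum_h\beta(r_h)=0 .
\end{equation}
The first condition is \eqref{eq:normal}, so step $k$ maps $p_{k-1}$ to $p_k$. Differentiating \eqref{eq:normal} at this step, and using $(I-P_k)\,dx^+=(I-P_k)\,dx$, we find
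\[
\Big(\sum_hw_h(r_h(p_{k-1}))P_ka_ha_h^\top P_k\Big)dx^+=-\sum_h\beta_k(r_h)\,dx=0 .
\]
Hence $P_k\,dx^+=0$, and the derivative of step $k$ is $I-P_k$. The product of these matrices over a sweep is zero, so the cycle attracts an open set of starting points. By the implicit function theorem, an attracting cycle persists under small changes of the data, the exponents and $\alpha$.

To solve \eqref{eq:balance}, we use the scale $\eta=2^{-b^{3/4}}$. Residuals have exponent $q$ unless another exponent is explicitly allowed.

\begin{definition}
A vector $v\in E_1\times E_2$ is \emph{attainable} if there is a fixed number of affine residuals, depending on $\alpha$ and continuously on a parameter $\mu>0$, with the following property. Locally uniformly in $\mu$, their coefficients tend to $0$ and the sum of their vectors $(\sigma/\eta,\beta)$ tends to $\mu v$. A \emph{certificate} is a vector $d\in E_1$ such that $\langle d,v_1\rangle\ge0$ for every attainable vector of the form $(v_1,0)$.
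\end{definition}

\begin{lemma}\label{lem:realize}
Suppose that $d=0$ is the only certificate. Then, for all small $\alpha$, there is a regression problem satisfying \eqref{eq:balance} and $G_\alpha(p_k)<1$ for all $k$. Its number of residuals $M>n$ does not depend on $\alpha$, and its residuals include $\eta e_j^\top x$ for $j=1,\dots,n$.
\end{lemma}

\begin{proof}
The attainable vectors form a convex cone, since one can join families and rescale $\mu$. A proper convex cone in a finite-dimensional space lies in a closed half-space. The hypothesis therefore implies that all of $E_1\times\{0\}$ is attainable.

Next, fix $k$ and a vector $a$ with $a^\top(p_j-p_{k-1})\ne0$ for all $j\ne k-1$. Consider
\[
z(x)=\pm\sqrt\alpha+t\,a^\top(x-p_{k-1}),\qquad w'(\sqrt\alpha)\,t^3=\mu .
\]
We have $w'(\sqrt\alpha)=qs2^{s/2-1}\alpha^{(s-1)/2}=\alpha^{-1/2+o(1)}$, so $t=\alpha^{1/6+o(1)}$. Thus $|z_j|$ has exact order $t$ for $j\ne k-1$. The weights $w(z_j)$ are bounded, and
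\begin{equation}\label{eq:wprime}
w'(0)=0,\qquad |w'(y)|\le w(y)/|y|\quad(y\ne0)
\end{equation}
holds for all exponents in $[1,3]$. It follows that $\sigma(z)=O(t^2)=o(\eta)$, that $\beta_j(z)=O(t^2)$ for $j\ne k$, and that
\[
\beta_k(z)\to\pm\mu\,\big(a^\top(p_k-p_{k-1})\big)P_kaa^\top .
\]
Both signs are available, and the admissible vectors $a$ are dense, so the matrices $aa^\top$ span all symmetric matrices. Hence $\{0\}\times E_2$ is attainable, and so is all of $E_1\times E_2$.

Finally, let $v^1,\dots,v^J$ be a basis of $E_1\times E_2$. Collect the residuals that attain each $v^j$, with parameter $\mu_j\in[1,3]$, and those that attain $-2\sum_jv^j$, with parameter $1$. Add the residuals $\eta e_j^\top x$, which ensure full column rank and have $\sigma,\beta=O(\eta^2)$. In the chosen basis, the sum of all vectors $(\sigma/\eta,\beta)$ has coordinates $\mu_j-2+\xi_j(\mu)$, where $\xi$ is continuous and tends to zero uniformly on $[1,3]^J$. For small $\alpha$, the map $\mu\mapsto2\cdot\mathbf 1-\xi(\mu)$ sends this cube into itself. Brouwer's theorem provides a fixed point, which solves \eqref{eq:balance}. All coefficients tend to zero, so $G_\alpha(p_k)\to0$.
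\end{proof}

It remains to rule out nonzero certificates. For $d\in E_1$, define the linear forms $\ell_k(z)=d_k^\top\nabla z$ on affine functions. They vanish on constants, and they are all zero only if $d=0$.

\begin{lemma}\label{lem:cert}
Suppose that $2^{-sb/2}\to\theta$. Let $\chi(0)=\theta$ and $\chi(y)=1$ for $y\neq0$. Every certificate satisfies $\sum_k\ell_k=0$ and
\begin{equation}\label{eq:Phi}
\Phi(z):=\sum_k\chi(z_{k-1})\,z_k\,\ell_k(z)\ge0\qquad\text{for all affine }z.
\end{equation}
\end{lemma}

\begin{proof}
Define $t>0$ by $qt^q=\mu\eta$. Then
\begin{equation}\label{eq:scaled}
\sigma_k(tz)/\eta=\mu\,(z_{k-1}^2+\alpha/t^2)^{s/2}\,z_k\,P_k\nabla z .
\end{equation}
Here $t=2^{-(1/2+o(1))b^{3/4}}$ and $\alpha/t^2=2^{-(1+o(1))b}$. The power in \eqref{eq:scaled} therefore tends to $\chi(z_{k-1})$. By \eqref{eq:wprime}, $\beta(tz)=O(t^2)$. The residual $tz$ thus attains a vector $(v_1,0)$ with $\langle d,v_1\rangle=\Phi(z)$, which proves \eqref{eq:Phi}. Adding large constants of either sign to $z$ gives $\sum_k\ell_k(z)=0$.
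\end{proof}

\subsection{Four constructions}

\begin{theorem}[Attracting cycles]\label{thm:cycles}
There is an absolute constant $c_0$ such that the following holds for every $c>2$. In each setting below and for all small $\alpha$, there is a regression problem on which AIRLS has a nonconstant attracting cycle contained in $\{G_\alpha<1\}$. The function $G$ is strictly convex, and $n$ and $M$ do not depend on $\alpha$.
\begin{enumerate}
\item[(a)] The blocks are scalar, and all exponents equal $2+c/b$.
\item[(b)] There are two blocks of size two, and all exponents equal $2+c_0/b$.
\item[(c)] There is one block, and every exponent is $1$ or $2+c/b$.
\item[(d)] There is one block, and all exponents equal $2+c/\sqrt b$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:realize}, it suffices to give points $p_k$ for which every certificate is zero. Strict convexity of $G$ is ensured by the residuals $\eta e_j^\top x$.

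In (a) and (c), we have $\theta=2^{-c/2}<\frac12$. Both cases use the \emph{ramp} $z_0=0$, $z_k=(L-k)/(L-1)$ for $1\le k\le L$. It satisfies
\begin{equation}\label{eq:ramp}
\sum_{k=1}^L\chi(z_{k-1})z_k(z_k-z_{k-1})=\theta-\frac12+\frac1{2(L-1)}=:\Psi,
\end{equation}
and we fix $L$ so large that $\Psi<0$.

\smallskip\noindent\emph{(a)} Let $n=L$ and $N=2n$. Put $p_k=e_1+\dots+e_k$ and $p_{n+k}=\mathbf 1-p_k$ for $0\le k\le n$. The blocks are scalar, so $\ell_k(z)=\lambda_k(z_k-z_{k-1})$ for some numbers $\lambda_k$. For $z(x)=e_k^\top x+y$ with $y\notin\{0,-1\}$, condition \eqref{eq:Phi} reads $\lambda_k(y+1)-\lambda_{n+k}y\ge0$. Hence $\lambda_{n+k}=\lambda_k\ge0$.

The points $p_0,\dots,p_n$ are affinely independent, and $p_{n+k}=p_0+p_n-p_k$. Thus every sequence with $z_{n+k}=-z_k$ for all $k$ comes from an affine function. Extend the ramp in this way, and sum \eqref{eq:Phi} over its $N$ cyclic shifts. The result is $2\Psi\sum_k\lambda_k\ge0$, so all $\lambda_k$ vanish.

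\smallskip\noindent\emph{(b)} In $\R^2\times\R^2$, let $p_0,\dots,p_5$ be
\[
(0,0),\quad(e_1,0),\quad(e_1,e_1),\quad(e_2,e_1),\quad(e_2,e_2),\quad(0,e_2).
\]
The affine functions give exactly the sequences with $z_0+z_2+z_4=z_1+z_3+z_5$. Moreover, $\ell_k(z)=\lambda_k(z_k-z_{k-1})+\nu_k(z_{k+2}-z_{k+1})$ for some $\lambda_k,\nu_k$.

Suppose first that \eqref{eq:Phi} holds with $\theta=0$. For $y=\pm\frac12$, consider the sequences
\[
(z_0,\dots,z_5)=(0,y,0,1-y,1,0)\quad\text{and}\quad(-y,0,0,1-y,1,0).
\]
Only the term $k=4$ survives in $\Phi$, which equals $\lambda_4y$ and $(\lambda_4-\nu_4)y$, respectively. Hence $\ell_4=0$, and cyclic shifts give $d=0$.

If unit vectors $d$ satisfied \eqref{eq:Phi} for a sequence of values $\theta\to0$, a limit point would satisfy it for $\theta=0$. Thus \eqref{eq:Phi} forces $d=0$ for $\theta=2^{-c_0/2}$ once $c_0$ is large enough.

\smallskip\noindent\emph{(c)} Let $N=L$ and $n=N-1$, with $p_0=0$ and $p_k=e_k$ for $1\le k\le n$. Every sequence $(z_k)$ now comes from an affine function. Let $z_{k-1}$ be the only zero of such a sequence. Give the residual $tz$ the exponent $1$, with $t^2=\mu\eta\sqrt\alpha$. Then
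\[
\sigma_j(tz)/\eta=\mu\,(1+t^2z_{j-1}^2/\alpha)^{-1/2}\,z_j\nabla z,
\]
and $\beta(tz)=O(\eta)$ by \eqref{eq:wprime}. Since $t^2/\alpha\to\infty$, only the component $j=k$ survives in the limit. A certificate therefore satisfies $z_k\ell_k(z)\ge0$, and by continuity this holds on the whole hyperplane $z_{k-1}=0$.

On that hyperplane, $\ell_k$ must be a nonnegative multiple of $z_k$. As $\ell_k$ vanishes on constants, $\ell_k(z)=\lambda_k(z_k-z_{k-1})$ for all $z$, with $\lambda_k\ge0$. The identity $\sum_k\ell_k=0$ shows that all $\lambda_k$ have the same value $\lambda$. Applying \eqref{eq:Phi} to the ramp gives $\lambda\Psi\ge0$, so $\lambda=0$.

\smallskip\noindent\emph{(d)} Here $\theta=0$. Fix $K$ with $2<K<2^{c^2/4}$, and fix $N\ge4$ such that
\[
\Psi':=-\frac K4+\frac12+\frac1{2(N-3)}<0 .
\]
Use the points of (c) with this $N$, and write $\ell_k(z)=\sum_j\ell_{kj}z_j$. If $z_{j-1}$ is the only zero of a sequence, then
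\[
\Phi(z)=\sum_{k\ne j-1,j}z_k\ell_k(z).
\]
This is a nonnegative affine function of $z_j\neq0$, so its slope $\sum_{k\ne j-1,j}z_k\ell_{kj}$ vanishes. Hence $\ell_{kj}=0$ unless $j\in\{k,k+1\}$. Since $\ell_k$ vanishes on constants and $\sum_k\ell_k=0$, we obtain
\[
\ell_k(z)=\lambda(z_k-z_{k+1})
\]
with a common $\lambda$. For sequences without zeros, $\Phi(z)=\frac\lambda2\sum_k(z_k-z_{k+1})^2$, so $\lambda\ge0$. The only remaining candidate is thus the relation used in the proof of Theorem~\ref{thm:one}.

To exclude it, let $y$ be the affine function with $y_0=y_1=0$, $y_2=\frac12$ and $y_k=(N-k)/(N-3)$ for $3\le k\le N$. Put
\[
H=K^{1/s},\qquad z^\pm(x)=y(x)\pm He_1^\top x,
\]
and consider the two residuals $tz^\pm$, with $t$ as in \eqref{eq:scaled}. Since $H=2^{O(\sqrt b)}$, we have $tH\to0$, so their coefficients tend to zero. Also $|z_k^\pm/z_{k-1}^\pm|\le2$ whenever $z^\pm_{k-1}\ne0$, so $\beta(tz^\pm)=O(t^2H^2)\to0$ by \eqref{eq:wprime}.

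Now add \eqref{eq:scaled} over the two signs. For $k=1$, the sum is $2\mu(\alpha/t^2)^{s/2}H^2e_1$. It tends to zero, because
\[
\log_2\big((\alpha/t^2)^{s/2}H^2\big)=\frac1s\left(2\log_2K-\frac{c^2}2+o(1)\right)\to-\infty .
\]
For $k\ne1$, the terms $\pm He_1$ in the gradients cancel exactly. The sum tends to $2\mu Ky_2\nabla y$ for $k=2$, and to $2\mu y_k\nabla y$ for $3\le k\le N$. A certificate must therefore satisfy
\[
0\le\lambda\Big(Ky_2(y_2-y_3)+\sum_{k=3}^{N-1}y_k(y_k-y_{k+1})\Big)=\lambda\Psi' ,
\]
which gives $\lambda=0$.
\end{proof}

These likelihoods have a unique critical point, as required for the suboptimality bound of \citet{BDF}. The oscillation is also much larger than the error caused by smoothing. Two consecutive points of a cycle differ in some coordinate $j$, and $G$ is the sum of $\eta^q|e_j^\top x|^q$ and a convex function. Comparing with their midpoint gives
\[
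\tfrac12\big(G(p_{k-1})+G(p_k)\big)-\min G\ge\eta^q\left(\tfrac12-2^{-q}\right)=\alpha^{o(1)} .
\]
In contrast, the bound $\sum_h\alpha^{q_h/2}$ stated there for heavy tails would be $O(\sqrt\alpha)$.

\subsection{The thresholds}

\begin{theorem}[Sharp thresholds]\label{thm:main}
As $\alpha\to0$, the margins are as follows.
\begin{enumerate}
\item[(i)] For all regression problems, $s^\star=(2+o(1))/b$. The same holds for the problems with equal exponents, and for the problems with one block.
\item[(ii)] For two blocks and equal exponents, $s^\star=\Theta(1/b)$.
\item[(iii)] For one block and equal exponents, $s^\star=(2+o(1))/\sqrt b$. The same holds for one block and exponents that are all at least $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $G_\alpha(x^0)\le1$, then $\log_2D\le2+(1+s/2)b$. Fix $c\in(0,2)$. For $s=c/b$, we have $(1+s)D^{s/2}\le2^{c/2}+o(1)$, so Theorem~\ref{thm:descent} gives the lower bounds in (i) and (ii). For $s=c/\sqrt b$, we have $s^2\log_2D\le c^2+o(1)$, so Theorem~\ref{thm:one} gives the lower bound in (iii). Equal exponents below $2$ are covered by Theorem~\ref{thm:descent} with $s=0$. The upper bounds follow from Theorem~\ref{thm:cycles}: parts (a) and (c) for (i), part (b) for (ii), and part (d) for (iii).
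\end{proof}

By Proposition~\ref{prop:forced}, no other continuous choice of diagonal weights, computed from the current residuals, can improve these margins.

\section{An example at practical precisions}\label{sec:ex}

The ramp with $L=3$ leads to a cycle that can be checked by hand. Take three scalar blocks, a common exponent $2+s>2$, and
\[
R(x)=\begin{bmatrix}2&-1&-1\\1&2&-1\\1&1&2\end{bmatrix}x,\qquad x^0=-\tau\mathbf 1,\qquad 16\tau^2=\alpha\,(4^{2/s}-1).
\]
The matrix is invertible, so the maximum likelihood estimate is $0$. The choice of $\tau$ means that $w(4\tau)=4w(0)$. If the three coordinates change sign one after the other, the residuals are
\[
\tau(0,-2,-4)\ \to\ \tau(4,0,-2)\ \to\ \tau(2,4,0)\ \to\ \tau(0,2,4).
\]
At each of these steps, the normal equation reads $8\tau w(0)-2\tau w(4\tau)=0$, which holds. Hence one sweep maps $x^0$ to $-x^0$, and by symmetry the next one maps it back. We make no claim about the stability of this particular cycle.

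For $\alpha=2^{-52}$, the double precision value, and $s=0.08$, we have $\tau<\frac18$ and $G_\alpha(x^0)<1$. For $\alpha=10^{-3}$, the value used in the experiments of \citet{BDF}, and $s=0.42$, we have $16\tau^2<0.74$ and again $G_\alpha(x^0)<1$. Conversely, for all starting points with $G_\alpha(x^0)\le1$, the hypothesis of Theorem~\ref{thm:descent} holds with $s=0.035$ and $s=0.13$, respectively. The threshold for all regression problems therefore satisfies
\[
2.035\le2+s^\star(2^{-52})\le2.08,\qquad 2.13\le2+s^\star(10^{-3})\le2.42 .
\]

\section{Conclusions}\label{sec:concl}

The guarantee that AIRLS finds the smoothed maximum likelihood estimate extends past the exponent $2$ by only $(2+o(1))/\log_2(1/\alpha)$, even for strictly convex regression. A more precise solver thus tolerates a smaller range of light tails. Alternation and unequal exponents each impose this limit separately. Without them the margin is $(2+o(1))/\sqrt{\log_2(1/\alpha)}$, and in the absence of heavy tails the nested scheme converges on this wider range for any number of blocks.

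These are worst-case results, and they do not cover methods with line searches or with memory in the weights. For equal exponents and a fixed number $n_B\ge2$ of blocks, the exact leading constant of the margin remains open.

\end{document}
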